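# Iterative Trimmed Subspace Algorithms for Compressed Sensing of Finite Unions of Subspaces Near the Wu–Verdú Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simulations of Zeinalkhani and Banihashemi suggest that iterative algorithms can recover a signal with $K$ non-zero entries from barely more than $K$ measurements, if these entries fill long blocks with known boundaries. We show that the phenomenon needs neither known boundaries nor blocks. Let $\mathcal M$ be any finite family of $K$-dimensional subspaces, equipped with a routine that returns the member nearest to a given vector. We give an algorithm that exactly recovers any fixed signal in their union, with high probability, from $K+C\ln|\mathcal M|$ Gaussian measurements. Earlier guarantees for projection algorithms on general unions require a constant multiple of $K+\ln|\mathcal M|$. Each iteration makes two calls to the routine, and the number of iterations is logarithmic in the dynamic range. With model mismatch, Gaussian noise and at most $2K$ measurements, the limiting error is within a constant factor of that of least squares on the best subspace. In the worst case over models, an excess of order $\ln|\mathcal M|$ is necessary for decoders that see the model only through $|\mathcal M|^c$ calls. Given a stronger, distance-constrained routine, a second algorithm needs exactly $K$ measurements on well separated models. All constants are absolute and have not been optimized.**

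***Index Terms*—Block sparsity, compressed sensing, iterative recovery algorithms, model-based recovery, unions of subspaces.**

## I. Introduction

Compressed sensing reconstructs a structured vector $\bar x\in\mathbb R^N$ from $M$ linear measurements [1], [2]. We consider

$$y=A\bar x+\sigma e, \tag{1}$$

where the $M\times N$ matrix $A$ and the vector $e$ have independent standard Gaussian entries. If $\bar x$ has $K$ free real parameters, then $K$ measurements are necessary even when $\sigma=0$. Up to lower order terms they are also sufficient, provided that the decoder has unlimited computing power. This is the Wu–Verdú limit [3].

Convex relaxations stay well above this limit. Iterative reweighting [4] and iterative support detection [5] reduce the gap in experiments. A strict improvement over $\ell_1$ minimization is proved for certain amplitude distributions in [6].

The gains are largest for block sparse signals. For long blocks, $\ell_2/\ell_1$ minimization [7] needs about $(2-K/N)K$ measurements [8]. Zeinalkhani and Banihashemi [9] reweighted this program iteratively and observed that the required number of measurements approaches $K$ as the blocks grow. They even observed frequent success at $M=K$. Their theorems treat fixed weights computed from the true signal, and so do not explain these observations.

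Approximate message passing (AMP) with James–Stein shrinkage also approaches the limit for long, known blocks, in an asymptotic sense [8], [10]. Its analysis extends to uniformly Lipschitz non-separable denoisers when $M$ is proportional to $N$ [11]. Projections onto unions of subspaces are discontinuous, and are not covered by that result.

In applications the boundaries may be unknown, the candidate supports may overlap, and the basis may change from one segment to the next. All of these cases are described by a finite union of subspaces [12], [13]. For such a model $\mathcal M$, projection algorithms succeed from $C(K+\ln|\mathcal M|)$ measurements [13]–[15]. The factor $C$ multiplies $K$, however little information is needed to name the subspace. This raises the question of whether the behavior seen in [9] is special to disjoint blocks.

Here we show that it is not. We introduce two *iterative trimmed subspace* (ITS) algorithms and prove the following for every finite family $\mathcal M$ of $K$-dimensional subspaces and every fixed signal.

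- $\mathrm{ITS}^{(1)}$ uses only the exact Euclidean projection onto the model. It recovers model signals exactly from $K+C\ln|\mathcal M|$ noiseless measurements (Theorem 1). It is stable under noise and mismatch (Theorem 3).
- $\mathrm{ITS}^{(2)}$ uses a distance-constrained projection. For noiseless model signals, it replaces $|\mathcal M|$ by a count in which subspaces far from the true one are exponentially discounted. For well separated models, $M=K$ suffices (Theorem 2).
- A decoder that sees the model only through projections needs, in the worst case, either an excess of order $\ln|\mathcal M|$ or $|\mathcal M|^c$ projections (Theorem 4).

These results concern the new algorithms, and not the reweighted programs of [9]. An iteration takes polynomial time whenever the required projection does.

Several ingredients have precedents. The alternation of detection and reconstruction follows [5], [9], and least squares followed by a gradient step and a projection is hard thresholding pursuit [16]. Our step size is the degrees-of-freedom correction familiar from AMP and debiased estimation [17]. In denoising, a risk of $K+O(\ln|\mathcal M|)$ is obtained by mixing over all subspaces [18]. Our use of a second candidate resembles the two-step aggregation of [19]. The main new step converts the disagreement between two candidates into spare measurements.

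Section II fixes notation, and Section III collects background. Section IV presents the algorithms, their analysis and the converse. Section V applies the results to specific models, and Section VI concludes.

## II. Basic Notations and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. The letters $c,C$ denote positive absolute constants that may change from line to line.

*Definition 1:* A *model* is a finite family $\mathcal M$ of at least two $K$-dimensional subspaces of $\mathbb R^N$. The *distance* between two members is

$$D(V,W)=\operatorname{tr}(\Pi_V^\perp\Pi_W)=\|\Pi_V\Pi_W^\perp\|_F^2=\tfrac12\|\Pi_V-\Pi_W\|_F^2 .$$

For coordinate subspaces, $D(V,W)$ counts the coordinates of $V$ that are not in $W$. In general $D\le K$, and $\sqrt D$ is a metric, so

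$$D(V,W)\le 2D(V,X)+2D(X,W). \tag{2}$$

*Definition 2:* A *projection* of $r$ returns a basis of some $V\in\mathcal M$ that minimizes $\|\Pi_V^\perp r\|$. A *constrained projection* also receives $V_0\in\mathcal M$ and an interval. It minimizes over those $V$ for which $D(V_0,V)$ lies in the interval, or reports that there are none.

The *excess* is $\Delta=M-K$, and we assume $\Delta\ge0$ except in Theorem 4. We fix a member $V_*$ nearest to $\bar x$ and write $\Pi_*=\Pi_{V_*}$ and $D_V=D(V,V_*)$. For any subspace $U$, put

$$\beta_U=\|\Pi_U^\perp\bar x\|^2,\qquad b_U=\beta_U+\sigma^2 .$$

For $U=V_*$ we write $\beta_*$ and $b_*$.

*Definition 3:* For $\bar x\ne0$, let $\mu$ be the smallest non-zero distance from $\bar x$ to a member of $\mathcal M$, with $\mu=\|\bar x\|$ if there is none. The *dynamic range* is $\|\bar x\|/\mu$. We set $j_*=\lceil\log_2(\|\bar x\|/\mu)\rceil+1$.

For coordinate subspaces, $\mu$ is at least the smallest non-zero magnitude of an entry of $\bar x$.

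## III. Union of Subspaces Background

Suppose that $\bar x\in V_*$, $\sigma=0$ and $M\ge K+1$. Almost surely, $y\notin AV$ for every member $V$ that does not contain $\bar x$. An exhaustive search over $\mathcal M$ therefore recovers $\bar x$.

The guarantees of [13]–[15] avoid this search by using a restricted isometry property, and they hold for all signals simultaneously. Any such guarantee needs $A$ to be injective on each sum $V+W$. This forces $M\ge2K$ as soon as two members intersect trivially. To approach $K$, one must fix the signal before drawing $A$, as we do.

We use three standard facts. Throughout, $g$ is a standard Gaussian vector.

**(F1)** [20] For a symmetric matrix $G$ and $u>0$,

$$\Pr\left\{|g^TGg-\operatorname{tr}G|>2\|G\|_F\sqrt u+2\|G\|u\right\}\le2e^{-u}.$$

**(F2)** Let $X$ be an $M\times p$ standard Gaussian matrix with $p\le M$, and let $n\sim\mathcal N(0,I_M)$ be independent of it. Then $X^+n$ has the law of $g/\chi_{M-p+1}$, where $g\in\mathbb R^p$ and the chi variable are independent. Indeed, both laws are rotation invariant, and $\|X^+n\|^2$ has the law of $g^T(X^TX)^{-1}g$, which is that of $\|g\|^2/\chi^2_{M-p+1}$ [21, Sec. 3.2].

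**(F3)** [22] The unit sphere of $\mathbb R^p$ has an $\eta$-net of size at most $(1+2/\eta)^p$. The norm of a symmetric matrix $G$ is at most twice the maximum of $|u^TGu|$ over a $1/4$-net. If $u$ is uniform on the sphere and $\|q\|\le1$, then $\Pr\{|\langle u,q\rangle|\ge s\}\le2e^{-cps^2}$.

## IV. Iterative Trimmed Subspace (ITS) Recovery

### A. Reconstruction on a Subspace

Let $U$ be a subspace of dimension at most $K$, and call $k=M-\dim U$ its *slack*. Define

$$\hat x_U=\arg\min_{z\in U}\|y-Az\|,\qquad \rho_U=y-A\hat x_U .$$

If $k\ge1$, also define

$$r_U=\hat x_U+\frac1kA^T\rho_U,\qquad \tau_U^2=\frac{b_U}{k}. \tag{3}$$

We will see that $r_U$ behaves like $\bar x$ plus white noise of variance $\tau_U^2$.

Projecting $r_U$ onto the model gives a candidate $V$. Our bound on $\beta_V$ grows with the unknown distance $D_V$, while the slack of $V$ is only $\Delta$. To compensate, we look for a second candidate that fits almost as well and lies far from the first. The signal has little energy in the directions where the two disagree. Removing such directions increases the slack at a small cost in bias.

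### B. The Algorithms

Fix the constants

$$\kappa=400,\qquad t=\kappa^{-2},\qquad\theta=1/240 .$$

Draw an $N\times K$ standard Gaussian matrix $\Xi$ once, independently of $A$ and $e$.

For $V_1,V_2\in\mathcal M$ at distance $D$, let $\nu=0$ if $D\le\Delta$, and $\nu=\lceil D/\kappa\rceil$ otherwise. The *trimmed subspace* $U(V_1,V_2)$ consists of the vectors in $V_1$ that are orthogonal to the first $\nu$ columns of $\Pi_{V_1}\Pi_{V_2}^\perp\Xi$. The rank of $\Pi_{V_1}\Pi_{V_2}^\perp$ is at least $D$, so these columns are almost surely linearly independent. The slack is therefore

$$k=\Delta+\nu\ge(\Delta+D)/\kappa. \tag{4}$$

---

**Algorithm 1: Iterative trimmed subspace recovery**

**Inputs:** $A$, $y$, $K$, $j_{\max}$ and a projection routine.

1. Initialization: $U^{(0)}\leftarrow\{0\}$.
2. For $j=0,\dots,j_{\max}$, with $U=U^{(j)}$ and $k$ its slack:
   - (a) *Signal reconstruction:* compute $\hat x_U$ and $\rho_U$. If $\rho_U=0$, output $\hat x_U$ and stop.
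   - (b) *Subspace detection:* determine $V_1,V_2\in\mathcal M$ from $r=r_U$.
   - (c) *Trimming:* $U^{(j+1)}\leftarrow U(V_1,V_2)$.
3. Output the computed estimate $\hat x_U$ with the smallest $\|\rho_U\|/k$.

---

The two algorithms differ in Step 2(b).

*1) $\mathrm{ITS}^{(1)}$:* Let $V_1$ be a projection of $r$, and let $V_2$ be a projection of $r+t\,\Pi_{V_1}^\perp r$.

*2) $\mathrm{ITS}^{(2)}$:* Let $V_1$ be the member nearest to $r$ among those within distance $4\kappa k$ of the previous $V_1$. For $j=0$ there is no constraint. For each integer $i\ge0$ with $2^i<16\kappa k$, find the member $V$ nearest to $r$ in the shell $2^i<D(V_1,V)\le2^{i+1}$. Accept it if

$$\|\Pi_V^\perp r\|^2\le\|\Pi_{V_1}^\perp r\|^2+\theta\|\rho_U\|^2/k. \tag{5}$$

Let $V_2$ be the accepted member of the outermost shell that has one. If nothing is accepted, let $V_2=V_1$.

### C. Analysis of a Single Iteration

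*Lemma 1:* Fix a subspace $U$ with slack $k\ge1$ and $b_U>0$. Write $\tau=\tau_U$ and $\zeta=r_U-\bar x$. Fix $0<\varepsilon\le1/2$, $0<m\le k$, a vector $v$, and a symmetric matrix $B$ with $\|B\|\le4$. With probability at least $1-Ce^{-c\varepsilon^2m}$,

$$\tfrac12\tau^2\le\|\rho_U\|^2/k^2\le2\tau^2,\qquad\|\hat x_U-\bar x\|^2\le9M\tau^2, \tag{6}$$

$$|\langle\zeta,v\rangle|\le\varepsilon\tau\sqrt m\,\|v\|, \tag{7}$$

$$|\zeta^TB\zeta-\tau^2\operatorname{tr}B|\le\varepsilon\tau^2\Big(m+\|B\|_F^2+|\operatorname{tr}B|+\sqrt{m/k}\,|\operatorname{tr}(\Pi_UB)|\Big). \tag{8}$$

*Proof:* Put $b=b_U$, $w=\Pi_U^\perp\bar x$ and $n=Aw+\sigma e$. Then $n\sim\mathcal N(0,bI)$ is independent of the restriction $A_U$ of $A$ to $U$. We have $\hat x_U-\Pi_U\bar x=A_U^+n$, and $\rho_U$ is the projection of $n$ onto $(AU)^\perp$. Given $A_U$, these two vectors are independent and $\|\rho_U\|^2\sim b\chi_k^2$.

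Gaussian regression on $n$ gives $A\Pi_U^\perp=nw^T/b+A'$. Here $A'$ is independent of $(A_U,n)$ and has independent rows with covariance $\Pi_U^\perp-ww^T/b$. Since $\Pi_UA^T\rho_U=0$, it follows that

$$A^T\rho_U=\|\rho_U\|^2w/b+\|\rho_U\|g',$$

where $g'$ is Gaussian with that covariance and is independent of $(A_U,n)$. For an independent $\gamma\sim\mathcal N(0,1)$, the vector $g'+\gamma w/\sqrt b$ is standard Gaussian on $U^\perp$. Together with (F2), this yields the representation

$$\zeta=\tau\Gamma g+\alpha_3w,\qquad\Gamma=\alpha_1\Pi_U+\alpha_2\Pi_U^\perp, \tag{9}$$

where

$$\alpha_1=\frac{\sqrt k}{\chi_{k+1}},\qquad\alpha_2=\frac{\chi_k}{\sqrt k},\qquad\alpha_3=\alpha_2^2-1-\frac{\gamma\alpha_2}{\sqrt k},$$

and $g\in\mathbb R^N$ is standard Gaussian and independent of $(\alpha_1,\alpha_2)$. In this representation,

$$\|\rho_U\|^2=k^2\tau^2\alpha_2^2,\qquad\|\hat x_U-\bar x\|^2=\|w\|^2+\tau^2\alpha_1^2\|\Pi_Ug\|^2,\qquad\|w\|^2\le k\tau^2 .$$

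Let $\eta$ be a small absolute multiple of $\varepsilon$. We may assume that $\eta^2m$ is large, since otherwise the claim is void. By (F1) and the Gaussian tail bound, with probability at least $1-Ce^{-c\eta^2m}$,

$$|\alpha_1^2-1|,\ |\alpha_2^2-1|,\ |\alpha_3|\le\eta\sqrt{m/k},\qquad\|\Pi_Ug\|^2\le4M .$$

This proves (6). Conditioning on $(\alpha_1,\alpha_2)$, we also have, up to a failure probability of the same form,

$$|\langle\Gamma g,v\rangle|\le2\eta\sqrt m\|v\|,\qquad|\langle\Gamma g,Bw\rangle|\le2\eta\sqrt m\|Bw\|,$$

$$|g^T\Gamma B\Gamma g-\operatorname{tr}(\Gamma^2B)|\le C\eta\,(m+\|B\|_F^2).$$

Since $\|\alpha_3w\|\le\eta\tau\sqrt m$, the first bound gives (7). By the second, the terms of $\zeta^TB\zeta$ that contain $\alpha_3$ total at most $C\eta^2\tau^2m$ in absolute value. Finally,

$$\operatorname{tr}(\Gamma^2B)=\alpha_2^2\operatorname{tr}B+(\alpha_1^2-\alpha_2^2)\operatorname{tr}(\Pi_UB),$$

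which gives (8). ∎

Call a pair $(V_1,V_2)$ *balanced* if

$$D_{V_1}\le4\big(\Delta+D(V_1,V_2)\big). \tag{10}$$

Call $U$ *admissible* if it is $\{0\}$ or the trimmed subspace of a balanced pair. By (4), a balanced pair has $D_{V_1}\le4\kappa k$. Every admissible $U$ therefore satisfies

$$\|\Pi_U-\Pi_*\|_F^2\le Ck. \tag{11}$$

Indeed, the left side equals $K\le k$ for $U=\{0\}$, and is at most $2\nu+4D_{V_1}$ otherwise.

Whenever we apply Lemma 1 to a trimmed subspace, we first condition on $\Xi$.

*Lemma 2:* Let $U,\varepsilon,m$ be as in Lemma 1, with $U$ admissible. Fix $V,W\in\mathcal M$ and $0\le s\le1/2$, and put $T=I+s\Pi_W^\perp$. With probability at least $1-Ce^{-c\varepsilon^2m}$,

$$\begin{aligned}\|\Pi_V^\perp Tr_U\|^2-\|\Pi_*^\perp Tr_U\|^2\ \ge\ &\tfrac14\beta_V-3\beta_*-4s^2\beta_W+(2s+s^2)\tau^2\big(D_W-D(W,V)\big)\\&-\varepsilon\tau^2(m+D_V+D_W).\end{aligned} \tag{12}$$

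*Proof:* Put $B=T(\Pi_*-\Pi_V)T$, $p=\|\Pi_V^\perp T\bar x\|$ and $p_*=\|\Pi_*^\perp T\bar x\|$. The left side of (12) equals

$$p^2-p_*^2+2\langle\zeta,B\bar x\rangle+\zeta^TB\zeta .$$

Apply Lemma 1 with $v=B\bar x$ and with a small absolute multiple $\eta$ of $\varepsilon$ in place of $\varepsilon$.

*The signal terms.* Since $\|B\bar x\|\le\frac32(p+p_*)$, (7) gives

$$2|\langle\zeta,B\bar x\rangle|\le\tfrac12(p^2+p_*^2)+9\eta^2\tau^2m .$$

Moreover, $\|T\bar x-\bar x\|^2=s^2\beta_W$. Hence $p^2\ge\frac12\beta_V-s^2\beta_W$ and $p_*^2\le2\beta_*+2s^2\beta_W$. The first three terms are therefore at least

$$\tfrac14\beta_V-3\beta_*-4s^2\beta_W-9\eta^2\tau^2m .$$

*The quadratic term.* Since $T^2=I+(2s+s^2)\Pi_W^\perp$,

$$\operatorname{tr}B=(2s+s^2)\big(D_W-D(W,V)\big).$$

By (2), both $|\operatorname{tr}B|$ and $\|B\|_F^2$ are at most $C(D_V+D_W)$. Since $T\Pi_WT=\Pi_W$, (11) gives

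$$\|T\Pi_UT-\Pi_*\|_F\le C\big(\sqrt k+\sqrt{D_W}\big).$$

Using $\operatorname{tr}(\Pi_*(\Pi_*-\Pi_V))=D_V$, we obtain

$$|\operatorname{tr}(\Pi_UB)|\le D_V+C\big(\sqrt k+\sqrt{D_W}\big)\sqrt{D_V}.$$

The right side of (8) is thus at most $C\eta\tau^2(m+D_V+D_W)$, and (12) follows. ∎

*Lemma 3:* Fix $V_1,V_2\in\mathcal M$ at distance $D$. The inequality

$$\beta_{U(V_1,V_2)}\le5(\beta_{V_1}+\beta_{V_2}) \tag{13}$$

always holds if $D\le\Delta$. Otherwise it holds with probability at least $1-Ce^{-cD}$.

*Proof:* If $D\le\Delta$, the trimmed subspace is $V_1$. Otherwise put $R=\Pi_{V_1}\Pi_{V_2}^\perp$, and let $X$ consist of the first $\nu$ columns of $R\Xi$. Note that $\|R\|\le1$ and $\|R\|_F^2=D$.

For a unit vector $a$, (F1) shows that $|\|Xa\|^2-D|\le D/4$ except with probability $2e^{-D/100}$. By (F3), we get $X^TX\succeq\frac D2I$ except with probability $2\cdot9^\nu e^{-D/100}\le Ce^{-cD}$.

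Next, $\|X^T\bar x\|^2\sim\|R^T\bar x\|^2\chi_\nu^2$. This is at most $D\|R^T\bar x\|^2$ except with probability $Ce^{-cD}$. The squared norm of the projection of $\bar x$ onto the range of $X$ is then at most

$$2\|R^T\bar x\|^2=2\|\Pi_{V_2}^\perp\bar x-\Pi_{V_2}^\perp\Pi_{V_1}^\perp\bar x\|^2\le4(\beta_{V_1}+\beta_{V_2}).$$

Adding $\beta_{V_1}$ gives (13). ∎

Given $\Xi$, every iterate after the first is determined by a pair of members. A single union bound therefore covers all iterations, although they reuse the same measurements.

*Lemma 4:* Let $\Delta\ge C\ln|\mathcal M|$. With probability at least $1-e^{-c\Delta}$, both of the following hold.

1. Inequalities (6) hold for $U=\{0\}$ and for every trimmed subspace, whenever $b_U>0$.
2. Let $U$ be any admissible subspace such that $\tau=\tau_U>0$ and $15b_*\le t\Delta\tau^2$. Then the pair chosen by $\mathrm{ITS}^{(1)}$ is balanced, and its trimmed subspace $U'$ satisfies

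$$\beta_{V_1}+\beta_{V_2}<M\tau^2,\qquad\tau_{U'}^2\le\tau^2/4. \tag{14}$$

*Proof:* Take $m=\Delta$ and $\varepsilon=t/7$. Require (6) for all the subspaces in claim 1 and (13) for all pairs. Require (12) for all admissible $U$ with $b_U>0$, all $V,W$, and $s\in\{0,t\}$. The total failure probability is at most $C|\mathcal M|^4e^{-c\Delta}$, which has the stated form under the assumption on $\Delta$.

It remains to deduce claim 2. Abbreviate $\beta_i=\beta_{V_i}$, $D_i=D_{V_i}$ and $D=D(V_1,V_2)$.

Since $V_1$ is a projection of $r_U$, the left side of (12) is non-positive for $s=0$, $V=V_1$, $W=V_*$. Hence

$$\beta_1\le12\beta_*+4\varepsilon\tau^2(\Delta+D_1). \tag{15}$$

It is also non-positive for $s=t$, $V=V_2$, $W=V_1$. Using $4t^2\le1$, (15) and $D_2\le2D_1+2D$, we obtain

$$\tfrac14\beta_2+(2t+t^2)\tau^2(D_1-D)\le15\beta_*+\varepsilon\tau^2(5\Delta+7D_1+2D).$$

Now $7\varepsilon=t$, $2t\le2t+t^2\le3t$ and $15\beta_*\le t\Delta\tau^2$. Therefore

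$$\tfrac14\beta_2+t\tau^2D_1\le t\tau^2(2\Delta+4D). \tag{16}$$

In particular $D_1\le2\Delta+4D$, so the pair is balanced. From (15) and (16),

$$\beta_1\le3t\tau^2(\Delta+D),\qquad\beta_2\le16t\tau^2(\Delta+D).$$

Since $\Delta+D\le M$ and $19t<1$, the first part of (14) follows. By (13) and $\sigma^2\le b_*$, we have $b_{U'}\le96t\tau^2(\Delta+D)$. Dividing by the slack and using (4) gives $\tau_{U'}^2\le96\kappa t\tau^2\le\tau^2/4$. ∎

### D. Sufficient Conditions for Exact Recovery: Noiseless Scenario ($\sigma=0$)

*Theorem 1:* Let $\mathcal M$ be any model, let $\bar x\neq0$ be a fixed vector in one of its members, and let $\sigma=0$. Suppose that

$$M\ge K+C\ln|\mathcal M|$$

and $j_{\max}\ge j_*$. With probability at least $1-e^{-c(M-K)}$, $\mathrm{ITS}^{(1)}$ stops at some $j\le j_*$ and outputs $\bar x$.

*Proof:* Work on the event of Lemma 4, and note that $b_*=0$. If $b_U=0$ for an iterate $U$, the algorithm stops with $\hat x_U=\bar x$. If $b_U>0$, it does not stop, by (6). Until it stops, induction with (14) shows that $U^{(j)}$ is admissible and

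$$M\tau_{U^{(j)}}^2\le4^{-j}\|\bar x\|^2 .$$

At $j=j_*-1$, (14) gives $\beta_{V_1}+\beta_{V_2}<\mu^2$. Both candidates then contain $\bar x$. Thus $\Pi_{V_2}^\perp\Pi_{V_1}\bar x=0$, and $\bar x\in U^{(j_*)}$. ∎

For the second algorithm, define the *distance enumerator*

$$Z_c=\sum_{V\in\mathcal M}e^{-cD(V,V_*)},\qquad1<Z_c\le|\mathcal M|.$$

*Theorem 2:* There are absolute constants $c_0,C$ with the following property. Let $\mathcal M$ be any model, let $\bar x\in V_*\setminus\{0\}$ be fixed, and let $\sigma=0$, $M\ge K$ and $j_{\max}\ge j_*$. Then $\mathrm{ITS}^{(2)}$ stops at some $j\le j_*$ and outputs $\bar x$, except with probability at most

$$Ce^{-c_0(M-K)}\big(Z_{c_0}^3-1\big). \tag{17}$$

*Proof:* Write $Z=Z_{c_0}$. If $\Delta=0$ and some $V\ne V_*$ has $D_V\le1$, then (17) exceeds one for large $C$. We may thus assume that

$$D_V\le1\quad\text{implies}\quad D_V\le\Delta. \tag{18}$$

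*The good event.* Put $F_U(V)=\|\Pi_V^\perp r_U\|^2-\|\Pi_*^\perp r_U\|^2$. We require (13) for every balanced pair. For every admissible $U$ with $k\ge1$ and $b_U>0$, we require (6) and

$$F_U(V)\ge\tfrac14\beta_V-\tfrac\theta2b_U\qquad\text{whenever }D_V\le96\kappa k. \tag{19}$$

Apply Lemmas 1 and 2 with $m=k$, $s=0$, $W=V_*$ and $\varepsilon=\theta/(2+192\kappa)$. Each instance of (6) or (19) then fails with probability at most $Ce^{-ck}$.

For a balanced pair, (2), (4) and (10) give $\Delta\le k$, $D_{V_1}\le4\kappa k$ and $D_{V_2}\le10\kappa k$. For small $c_0$, the failure probability of an instance is therefore at most

$$Ce^{-c_0(\Delta+D_{V_1}+D_{V_2}+D_V)},$$

where we count (6) under $V=V_*$. Inequality (13) can fail only if $D(V_1,V_2)>\Delta$. In that case $\Delta+D_{V_1}+D_{V_2}\le CD(V_1,V_2)$, so it obeys the same bound with $V=V_*$.

The pair $(V_*,V_*)$ requires nothing, since its trimmed subspace contains $\bar x$. The other pairs contribute at most $Ce^{-c_0\Delta}(Z^2-1)Z$.

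For $U=\{0\}$ we have $k=M\ge(\Delta+K+D_V)/2$. This subspace contributes at most $Ce^{-c_0(\Delta+K)}Z$, and $e^{-c_0K}\le Z-1$. The total is bounded by (17).

*One iteration.* Let the current $U$ be $\{0\}$ with $j=0$, or let it come from a balanced pair. If $k=0$, then (4) and (10) force $U=V_*$. If $b_U=0$, the algorithm outputs $\bar x$. Otherwise $k\ge1$, and by (6) the algorithm continues.

The true subspace is feasible in the search for $V_1$, because the previous pair was balanced or there is no constraint. Hence $F_U(V_1)\le0$. Also $D_{V_1}\le16\kappa k$, by (2) or, for $j=0$, because $K\le k$. Now (19) and (6) give

$$\beta_{V_1}\le2\theta b_U,\qquad-F_U(V_1)\le\tfrac\theta2b_U\le\theta\|\rho_U\|^2/k .$$

The second inequality says that $V_*$ passes the test (5).

If $D_{V_1}>1$, then $V_*$ lies in one of the shells searched, and the best member of that shell is accepted. Hence $D(V_1,V_2)\ge D_{V_1}/2$. If $D_{V_1}\le1$, then $D_{V_1}\le\Delta$ by (18). In both cases the new pair is balanced.

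Next, $D(V_1,V_2)\le32\kappa k$, so $D_{V_2}\le96\kappa k$. By (5) and (6), $F_U(V_2)\le2\theta b_U$. Then (19) gives $\beta_{V_2}\le10\theta b_U$, and (13) gives

$$b_{U(V_1,V_2)}\le60\theta b_U=b_U/4 .$$

*Termination.* By induction, $b_{U^{(j)}}\le4^{-j}\|\bar x\|^2$ until the algorithm stops. At $j=j_*-1$ we have $\beta_{V_1}+\beta_{V_2}\le12\theta\mu^2<\mu^2$. We conclude as in Theorem 1. ∎

An excess of order $1+\ln Z_{c_0}$ thus suffices for a small failure probability, and no excess is needed when $Z_{c_0}$ is close to one. For example, suppose that distinct members are at distance at least $(2/c_0)\ln|\mathcal M|$. Then $Z_{c_0}\le1+1/|\mathcal M|$, and recovery from exactly $K$ measurements fails with probability at most $C/|\mathcal M|$.

### E. Error Bound for Approximate Models and Noisy Measurements

*Theorem 3:* Let $\mathcal M$ be any model, fix any $\bar x\in\mathbb R^N$ and $\sigma\ge0$, and let $M\ge K+C\ln|\mathcal M|$. With probability at least $1-e^{-c(M-K)}$, the output of $\mathrm{ITS}^{(1)}$ satisfies

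$$\|\hat x-\bar x\|^2\le36\cdot4^{-j_{\max}}\|\bar x\|^2+\frac{CM}{M-K}\Big(\min_{V\in\mathcal M}\|\Pi_V^\perp\bar x\|^2+\sigma^2\Big). \tag{20}$$

*Proof:* Work on the event of Lemma 4. If the algorithm stops in Step 2(a), then $b_U=0$ and the error is zero. Otherwise, the iterates remain admissible and $\tau^2$ contracts by a factor of four until it first falls below $15b_*/(t\Delta)$. Hence

$$\min_{j\le j_{\max}}\tau_{U^{(j)}}^2\le4^{-j_{\max}}\frac{\|\bar x\|^2+\sigma^2}{M}+\frac{15b_*}{t\Delta}.$$

Inequalities (6) hold for all iterates, admissible or not. The subspace selected in Step 3 therefore has $\tau_U^2$ at most four times this minimum, and its squared error is at most $9M\tau_U^2$. This proves (20). ∎

For comparison, (9) shows that least squares on $V_*$ itself has mean squared error $\beta_*+Kb_*/(M-K-1)$. When $M\le2K$, the second term of (20) is within an absolute factor of this value. The algorithm needs to know neither $\sigma$ nor $\beta_*$.

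### F. Necessity of the Excess

*Theorem 4:* Let $h\ge C$ be an integer, and let $K\ge1$, $N\ge K+h-1$ and $M\le K+h/20$. Consider any randomized decoder that receives $A$ and $y=A\bar x$ and accesses the model only through at most $e^{ch}$ unconstrained projections. Its computation is otherwise unrestricted. There exist a model with $|\mathcal M|\le6^h$, a projection routine for it, and a signal in one of its members, such that the decoder outputs $\bar x$ with probability at most $1/2$.

*Proof:* By supplying extra measurements, we may assume $M\ge K$. Take orthogonal subspaces $V_0$ and $E$ of dimensions $K-1$ and $h$. Let $\mathcal C$ be a $1/2$-net of the unit sphere of $E$ with $|\mathcal C|\le5^h$. For a uniformly random unit vector $u\in E$, put

$$\mathcal M_0=\{V_0\oplus\mathbb Rv:v\in\mathcal C\},\qquad\mathcal M=\mathcal M_0\cup\{V_0\oplus\mathbb Ru\}.$$

The routine for $\mathcal M$ answers as a fixed routine for $\mathcal M_0$ does, unless the added member is strictly better. Every unit vector in $E$ has inner product at least $7/8$ with some point of $\mathcal C$. The answers can therefore differ only if the normalized $E$-component $q$ of the query has $|\langle q,u\rangle|>7/8$.

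Let $\bar x=\lambda g+u$, where $g$ is standard Gaussian on $V_0$, and let $Q$ project onto $(AV_0)^\perp$. The vector $y$ differs from $y'=\lambda Ag+QAu$ by a shift within $AV_0$ that does not depend on $\lambda$ or $g$. For large $\lambda$, the laws of $(A,u,y)$ and $(A,u,y')$ are thus within $1/8$ in total variation.

Run the decoder on $y'$ with the routine for $\mathcal M_0$. The run depends on $u$ only through $\Pi_Fu$, where $F\subseteq E$ is the row space of $QA\Pi_E$. Since $\dim F\le M-K+1\le h/16$, Markov's inequality gives $\|\Pi_Fu\|\le1/2$ with probability at least $3/4$.

Given $\Pi_Fu$ and the entire run, $\Pi_F^\perp u$ is uniform on a sphere of radius at most one in at least $15h/16$ dimensions. By (F3) and a union bound, with probability at least $7/8$ we have $|\langle q,\Pi_F^\perp u\rangle|<1/4$ for the normalized $E$-components of all queries and of the output.

On these two events, every such $q$ has $|\langle q,u\rangle|<3/4$. The run then coincides with the run on $\mathcal M$, and the $E$-component of the output is not $u$. The success probability on $y$ is therefore at most $\frac14+\frac18+\frac18=\frac12$. Some fixed choice of $(g,u)$ does no better than this average. ∎

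## V. Applications

In each example the segments are mutually orthogonal, so $\|\Pi_Vr\|^2$ is a sum over segments. This makes the projections computable in polynomial time. The stated counts are for noiseless recovery of a fixed model signal with high probability.

### A. Unknown Boundaries and Unknown Bases

For each interval of $\{1,\dots,N\}$, fix a list of at most $n$ subspaces of the signals supported on that interval. A list may contain the zero space, the full space, spaces of polynomials, or spans of sinusoids from various bands. Let $\mathcal M$ consist of the direct sums of total dimension $K$ over partitions into at most $S\le N$ intervals.

Then $|\mathcal M|\le(eNn/S)^S$. Dynamic programming over the right endpoint, the number of intervals and the dimension used computes a projection. By Theorem 1,

$$M\ge K+CS\ln(eNn/S)$$

measurements suffice. This covers clustered signals with unknown boundaries. It also covers frequency-hopping signals with unknown hop times and bands, whose subspaces need not be coordinate subspaces in any common basis.

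### B. Tree-Structured Partitions

Suppose that $\mathbb R^N$ is split recursively into pairs of non-zero orthogonal subspaces, as in wavelet packets or dyadic partitions of an image [23]. Give each node a list of at most $n$ of its subspaces. Let $\mathcal M$ consist of the direct sums of total dimension $K$ over the leaves of pruned trees with at most $S$ leaves.

Then $|\mathcal M|\le(4n)^S$, and a recursion on the tree computes a projection. Thus $K+CS\ln(4n)$ measurements suffice. The excess depends on neither $N$ nor $K$.

### C. Known Blocks

Consider the setting of [9], with $P$ active blocks among $L$ blocks of length $d$, so that $K=Pd$. Two supports that differ by $q$ exchanges are at distance $qd$. The best support at that distance from a given one keeps its $P-q$ strongest blocks and adds the $q$ strongest blocks outside it. Constrained projections therefore reduce to sorting.

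Summing over symmetric differences gives $Z_{c_0}\le(1+e^{-c_0d/2})^L$. By Theorem 2, $\mathrm{ITS}^{(2)}$ fails with probability at most

$$Ce^{-c_0(M-K)}\Big(\exp\big(3Le^{-c_0d/2}\big)-1\Big).$$

For $d\ge(4/c_0)\ln L$, this is at most $C/L$ already at $M=K$, whatever the amplitudes of the blocks.

## VI. Conclusion

For every finite union of $K$-dimensional subspaces with an exact projection routine, a fixed signal can be recovered from $K+O(\ln|\mathcal M|)$ Gaussian measurements. The number of projections is logarithmic in the dynamic range, and recovery is stable. The order of the excess is optimal in the worst case for decoders restricted to $|\mathcal M|^c$ projections. With constrained projections, well separated models need no excess at all, and long blocks are one such model.

We have not determined the best constant in the excess. It also remains open whether Theorem 2 holds with unconstrained projections, and whether the results extend to approximate projections or structured sensing matrices.
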